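# Lower Bounds and Near-Linear Algorithms for Shape Priors from Ordering Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Liu, Veksler and Samarabandu obtain rectangle, trapezoid and parallelogram shape priors from a five-part labeling model, and optimize them locally with order-preserving moves. Dynamic programming finds the global optimum on an N-pixel square image in O(N^{3/2}) time. We study how far this can be improved. We show that the trapezoid prior is as hard as finding a minimum-weight triangle in a graph with Θ(√N) vertices, and we prove a matching converse. In contrast, the parallelogram prior can be optimized exactly in O(N log³N) time. Relaxing the same ordering constraints in all possible ways gives sixteen priors. With nonnegative boundary weights, the nine whose shapes can both widen and narrow take O(N log³N) time, and the other seven are triangle-hard. With signed weights, all but the two parallelogram priors are triangle-hard. Our algorithm also solves three-label tiered labeling with Potts or metric smoothness terms exactly in O(N log³N) time.**

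***Index Terms*— Energy minimization, ordering constraints, shape prior, tiered labeling, Monge matrices, conditional lower bounds.**

## I. Introduction

Segmenting an object from its background is a pixel labeling problem. It is usually posed as minimizing the sum of a region cost and a boundary cost. A shape prior restricts the object to a family of regions, and the cost of exact minimization depends on that family.

Liu *et al.* [1] impose such priors through ordering constraints. The object is the "center" of a model whose other parts are "left", "right", "top" and "bottom". The constraints force the center to be a rectangle, and dropping two of them gives a trapezoid or a parallelogram with staircase sides. Negative boundary weights attract the boundary to intensity edges. The order-preserving moves of [1] find a local minimum, and the exact method described there needs Θ(N) graph cuts.

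Felzenszwalb and Veksler [2] solve tiered labeling, including shape priors of this kind, in O(N^{3/2}) time by dynamic programming. Bai *et al.* [3] obtain the same time with linear memory for the five-part model. The faster methods that we know of give up exactness or restrict the energy. Zheng *et al.* [4] find approximate tiered labelings in linear time. Asano *et al.* [5] find an optimal connected monotone region in linear time when there is no boundary cost. Submodular tiered energies reduce to one graph cut [6], but the three-label Potts energy is not submodular.

For rectangles there is a known barrier. The *minimum-weight triangle* problem (MWT) asks, given three m×m matrices, for the minimum of

$$A_1(i,j)+A_2(j,k)+A_3(k,i). \tag{1}$$

Backurs *et al.* [7] reduce it to finding an optimal rectangle. MWT was recently shown to be solvable in O(m^{3−ε}) time for some ε>0 [8], [9], but no algorithm close to quadratic is known. We call a segmentation problem *triangle-hard* if MWT reduces to it in O(m²) time with N=O(m²). An O(N^γ) algorithm for such a problem, with γ≥1, gives an O(m^{2γ}) algorithm for MWT. All our lower bounds are of this conditional kind.

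We treat all sixteen priors obtained by relaxing the constraints between the center and its left and right neighbors. Table I summarizes the results. The hardness of the rectangle is essentially due to [7]. To our knowledge the other rows are new.

**TABLE I.** Exact minimization with arbitrary data terms

| Priors | Number | Nonnegative weights | Signed weights |
|---|---|---|---|
| Rectangle | 1 | triangle-hard | triangle-hard |
| Trapezoids | 6 | equivalent to MWT | equivalent to MWT |
| Parallelograms | 2 | O(N log³N) | O(N log³N) |
| At least one free side | 7 | O(N log³N) | triangle-hard |

The near-linear bounds come from one algorithm, which evaluates the dynamic program for two non-crossing curves without visiting most of its Θ(N^{3/2}) states. It also improves the bound of [2] to O(N log³N) for three labels with metric smoothness terms.

Sec. II defines the priors and reviews our main tool. Sec. III proves the lower bounds and the converse for trapezoids. Sec. IV gives the algorithm. Sec. V and VI apply it to tiered labeling and to shape priors.

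## II. Optimization with Ordering Constraints

### A. The Sixteen Priors

The image has N=n² pixels and is surrounded by a one-pixel background frame. Pixel (x,y) is the square [x−1,x]×[y−1,y], with y increasing downwards. *Line* y separates rows y and y+1. An *edge* is the unit segment between two neighboring pixels. Arithmetic on real numbers has unit cost.

In the model of [1], the four sides of the frame have labels L, R, T and B. Each row of the image reads L…L X…X R…R, where the nonempty middle run has one label X∈{T,C,B}. Unequal labels may be vertical neighbors only as T above L, C or R, or as L, C or R above B. A prior may also allow any of the four pairs L above C, C above L, R above C and C above R.

The rows containing T come first, and those containing B come last. A nonempty center therefore occupies consecutive rows y, in intervals [a_y,b_y] with integer ends a_y<b_y. Since L and R are never neighbors, consecutive closed intervals intersect. We call such a region a *shape*.

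Going down, the left side moves *out* when a_y decreases and *in* when a_y increases. For the right side the directions are reversed. Each optional pair permits exactly one of these four motions. Thus each side has one of four types: *straight*, *out*, *in*, or *free* (both motions). A *prior* is a pair of types. Conversely, any shape with permitted motions extends to a feasible labeling, by filling the rows above it with T and those below it with B.

The *rectangle* is (straight, straight). The *trapezoids* are (out, out), (out, straight) and their reflections. These seven priors are *one-way*: they have no inward motion or no outward motion. The other nine are *two-way*. They are the *parallelograms* (out, in) and (in, out), and the seven priors with a free side.

As in the shape priors of [1], the background labels are interchangeable in cost, and boundaries between them cost nothing. Up to a constant, the energy of a shape S is

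$$E(S)=\sum_{p\in S}d_p+\sum_{p\in S,\ q\notin S}w_{pq}, \tag{2}$$

where the second sum is over 4-neighbors. The data terms d_p are arbitrary reals. The weights w_{pq}=w_{qp} are nonnegative or signed, as specified. We minimize over the nonempty shapes of the prior.

### B. Products with Planar Distances

We write ⊗ for the min-plus product and use two published results.

- In a plane digraph with ν vertices and nonnegative lengths, O(ν log ν) preprocessing allows any distance from a vertex of the outer face to be found in O(log ν) time [10].
- A matrix D is *Monge* if D(a,b)+D(a′,b′)≤D(a,b′)+D(a′,b) for a<a′ and b<b′. The row or column minima of a k×l Monge matrix, with their positions, can be found with O(k+l) operations and evaluations of entries [11].

The following combination is standard; see also [12]. A *run* is a sequence of consecutive vertices on the boundary cycle of a grid.

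*Lemma 1:* Let Γ be an acyclic digraph with real lengths, whose arcs join neighbors in a rectangular grid with ν vertices and at least two rows and columns. After O(ν log ν) preprocessing, the following holds for any runs P and Q that share at most an endpoint. The matrix of distances from P to Q can be multiplied by a vector, on either side, in O((|P|+|Q|) log ν) time, with minimizers.

*Proof:* Add all missing grid arcs, in both directions, with a symbolic length M that exceeds every real number. Since Γ is acyclic, a potential making all lengths nonnegative can be found in linear time. Now apply [10].

Number P and Q in opposite directions around the boundary. For a<a′ and b<b′, shortest paths from p_a to q_{b′} and from p_{a′} to q_b must meet. Exchanging their tails proves the Monge inequality. Discard the infinite entries of the vector and add its finite entries to the corresponding rows or columns. The matrix remains Monge, so [11] applies. Results involving M are reported as ∞. ■

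## III. Lower Bounds

### A. Motivation

The boundary of a trapezoid consists of three monotone pieces. We confine each piece to one of m tracks, and store one matrix of (1) at the crossings of each two families of tracks. The difficulty is that a staircase side can change tracks at a crossing. To prevent this, we give the tracks large weights of opposite signs, which cancel only when no change occurs.

*Proposition 1:* Minimizing (2) is triangle-hard in each of the following cases:

(a) a one-way prior, with signed weights and no data terms;

(b) a one-way prior, with nonnegative weights and arbitrary data terms;

(c) a prior with a free side, with signed weights and arbitrary data terms.

Throughout the proof we shift the matrices in (1) so that their entries lie in [−W,0).

### B. Construction for One-Way Priors

*Proof of Proposition 1(a):* By reflection, there are two cases.

*Case 1: (out, straight) or (out, out).* Translate the image to the square [−6m,6m+1]², so that n=12m+1. For 1≤i,j,k≤m, draw the following curves, clipped to the square.

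- *Vertical track* i is the line x=x_i=4m+2i+1.
- *Horizontal track* j is the line y=y_j=4m+2j+1.
- *Staircase* k contains, for all even x,y with x+y=4k, the *riser* from (x,y) to (x,y+2) and the *tread* from (x,y+2) to (x−2,y+2).

The staircases are pairwise disjoint. Staircase k meets vertical track i only at (x_i, 4k+1−x_i), the midpoint of a tread. It meets horizontal track j only at (4k+1−y_j, y_j), the midpoint of a riser with x<0.

Let K=5nW. Staircase edges have weight −K, track edges have nominal weight K, and all other edges have weight 5nK. The track weights are then corrected as follows.

- On vertical track i, let φ_i equal −A_3(k,i) at staircase k, A_1(i,j) at horizontal track j, and zero elsewhere. Add φ_i(y+1)−φ_i(y) to the edge from y to y+1.
- On horizontal track j, let ψ_j equal −A_2(j,k) at staircase k and zero elsewhere. Add ψ_j(x+1)−ψ_j(x) to the edge from x to x+1.

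Each correction has absolute value at most 2W.

Vertical track i, horizontal track j and staircase k enclose a shape S_{ijk} of type (out, straight). We call these shapes *intended*. If S_{ijk} has width g and height h, its boundary has g+h staircase edges and g+h track edges. The multiples of K cancel and the corrections telescope. Hence E(S_{ijk}) equals (1), which is negative.

We show that every other shape S of type (out, out) has positive energy. Its perimeter is at most 4n and all weights are at least −K. We may therefore assume that its boundary has no edge of weight 5nK.

First, *the right side of S uses no riser*. Suppose that a maximal vertical segment of the right side lies on a riser. Since b_y is nondecreasing, the boundary continues to the left from the upper end of this segment. No usable edge goes left from the top of a riser. So the upper end is the midpoint of the riser, and it lies on a horizontal track. In particular, x<0.

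The lower end is then the foot of the riser, where the only continuation is leftwards along the tread. Thus the base of S, meaning the bottom of its last row, lies in this tread. The left end of the base needs an upward edge. But the left end of a tread has no usable upward edge, and neither does its midpoint when x<0. This is a contradiction.

Second, *the base lies on a horizontal track*. By the first claim, its right end is on a vertical track. If the base lay in a tread, it would run from the midpoint to the left end, which again has no usable upward edge.

Let S have width g and height h. Its g base edges and h right-side edges all have nominal weight K. Its remaining g+h edges face upwards or to the left. If one of these is on a track, then

$$E(S)\ge 2K-8nW>0.$$

Otherwise they all lie on staircases. The right side then cannot step from one vertical track to another, since a tread meets at most one vertical track. So the right side is straight. The upward-facing and left-facing edges now form a single path, which lies in a single staircase. Hence S is intended.

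*Case 2: the rectangle.* We adapt the construction of [7] to boundary weights. On the lattice {1,…,2m}², set

$$\varphi(i,k)=-A_3(k,i),\qquad \varphi(m+j,k)=A_2(j,k),\qquad \varphi(m+j,m+i')=A_1(i',j).$$

Let φ(i,m+i′) be 0 if i=i′ and −4W otherwise. The edge from (x,y) to (x+1,y) has weight φ(x+1,y)−φ(x,y), and vertical edges have weight zero. Then subtract 10W from every edge along which a coordinate changes from m to m+1.

The intended rectangles are [i,m+j]×[k,m+i′], with energy

$$-40W+A_1(i',j)+A_2(j,k)+A_3(k,i)+4W\,[i\ne i'].$$

Every other rectangle has energy at least −20W−16W. The optimum is therefore −40W plus the minimum of (1). ■

The weights in (a) can be given the form σ−|I_p−I_q| used in [1], where I is an image. Replace each pixel by a 3×3 block, keeping only the inner layer of the frame. Color the blocks 0 and σ as a checkerboard. For each old edge e, subtract w_e from the middle pixel on the bright side of e. The three edges replacing e have total weight w_e. Edges inside blocks have weight at least σ−max|w_e|, which excludes them when σ is large. Here σ is a free parameter, whereas [1] sets it to the mean contrast.

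### C. Nonnegative Weights and Free Sides

*Proof of Proposition 1(b):* In both constructions, the intended shapes that use a given boundary edge agree on which of its pixels is inside. Call this pixel p and the other one q. Let λ=max(0,−w_{pq}). Add λ to w_{pq} and to d_q, and subtract λ from d_p. If q is in the frame, ignore d_q.

This changes E(S) by 2λ if q∈S and p∉S, and by zero otherwise. Do this for each edge used by an intended shape, and raise all remaining negative weights to zero. The intended shapes keep their energies, and no energy decreases. ■

*Proof of Proposition 1(c):* With signed weights and data terms, we can charge an edge c when only p is inside and c′ when only q is inside. To do so, set w_{pq}=(c+c′)/2, add (c−c′)/2 to d_p, and subtract it from d_q. We can thus also forbid either use of an edge, by a sufficiently large charge.

After reflections, the left side is free and the right side is straight, out or free. Deleting the inward motions leaves (out, straight) or (out, out). Take the instance of Case 1 for this reduced prior. Let K′ exceed twice the sum of its absolute weights.

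Stretch the instance horizontally by three, and split each row into an upper and a lower row by a *new* line. The other lines are *old*. Allow only the following uses of edges.

1. In an upper row, the sides lie at multiples of three and pay the original weights. Each free side pays an extra K′.
2. In a lower row, the left side lies at 1 mod 3. The right side lies at 2 mod 3 if it is free, and at 0 mod 3 otherwise. These edges cost zero.
3. On a new line, only the first and last edges of each triple may be used, with the shape above them. They cost zero.
4. On an old line, the triple replacing an edge of weight w costs (0, w, 0) with the shape above it, and (−K′, w+2K′, −K′) with the shape below it.

A shape cannot begin or end on a new line. Across such a line its left side must go from 3a to 3a+1. Its right side goes from 3b to 3b−1 if it is free, and stays at 3b otherwise. So the shape encodes a sequence of intervals [a_y,b_y].

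Across an old line, a free side earns −K′ if its encoded position stays fixed or moves out. It earns no multiple of K′ if that position moves in. The top of the first row, the base and a non-free side contribute no multiple of K′. If there are r free sides and μ encoded inward moves, the total multiple is therefore (r+μ)K′.

The remaining cost has absolute value less than K′/2, so an optimum has μ=0. The sequences with μ=0 are exactly the shapes of the reduced prior, and their remaining cost is their original energy. ■

### D. The Bound for Trapezoids Is Tight

Tamaki and Tokuyama [13] reduce the optimal rectangle to min-plus matrix multiplication by divide and conquer. For trapezoids, Lemma 1 takes care of all the matrix products, and only MWT remains.

*Proposition 2:* Suppose that MWT, with a minimizer, can be solved in O(m^θ) time, where θ≥2. Then each trapezoid prior, with signed weights and arbitrary data terms, can be optimized in O(N^{θ/2}+N log²N) time.

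*Proof:* It suffices to treat (out, out) and (out, straight). Let ρ_y(x) be the sum of the first x data terms in row y. Replace each edge by two opposite arcs. Horizontal arcs have length w. At position x in row y, the downward arc has length w−ρ_y(x) and the upward arc has length w+ρ_y(x). Then E(S) is the length of the boundary of S, traversed downwards on the left.

Let Γ_1 consist of the leftward and downward arcs, and Γ_2 of the rightward arcs. Let Γ_3 consist of the upward arcs, together with the leftward arcs if the prior is (out, out). The boundaries of shapes are exactly the closed walks

$$e_1P_1e_2P_2e_3P_3,$$

where e_1, e_2, e_3 are a leftward, a downward and an upward arc, and P_k is a possibly empty path in Γ_k. Indeed, in such a walk every downward arc lies strictly to the left of every upward arc.

Write δ_k for distance in Γ_k, with indices modulo three. Define

$$M_k(u,v)=\min_{e_k}\ \big\{\delta_{k-1}(u,\operatorname{tail}e_k)+\operatorname{length}(e_k)+\delta_k(\operatorname{head}e_k,v)\big\}.$$

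Every finite sum M_1(u,v)+M_2(v,z)+M_3(z,u) is the energy of a shape.

Split the image recursively into boxes, halving the longer side each time, down to single pixels. For a box Q, let Σ(Q) be the lattice points on the boundaries of its children, or its four corners if Q is a pixel. Assign every arc to an incident pixel of the image. A box *owns* the arcs assigned to its pixels. An arc owned by Q has both ends in Q, and any other arc has neither end in the interior of Q.

Take an optimal walk and a minimal box Q that owns at least two of e_1, e_2, e_3. If Q is a pixel, every P_k has an end in Σ(Q). Otherwise each child owns exactly one of the three arcs. Every P_k then joins an arc owned by some child to an arc not owned by that child, so again it meets Σ(Q). It therefore suffices to solve MWT for M_1, M_2, M_3 on each set Σ(Q), replacing ∞ by a large number.

To compute these matrices, note that δ_k restricted to Σ(Q) can be multiplied by a vector in O(|Σ(Q)| log N) time. A monotone path between points of Σ(Q) splits into at most two pieces, each joining boundary points of one child inside that child. For pieces between different sides of a child, use Lemma 1. A piece with both ends on one side is straight, so these pieces are handled by a linear scan.

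Let M_k^Q be defined like M_k, but with e_k owned by Q. It is computed directly for pixels. From the leaves upwards, compute on Σ(Q)

$$M_k^Q=\min_{Q'\text{ child of }Q}\ \delta_{k-1}\otimes M_k^{Q'}\big|_{\partial Q'}\otimes\delta_k .$$

At the root, M_k=M_k^Q. From the root downwards, compute on Σ(Q)

$$M_k=\min\big\{M_k^Q,\ \ \delta_{k-1}\otimes M_k\big|_{\partial Q}\otimes\delta_k\big\},$$

where M_k on ∂Q is known from the parent. The first identity holds because a path between Σ(Q) and an arc owned by Q′ meets ∂Q′. The second holds because a path between Σ(Q) and an arc not owned by Q meets ∂Q.

The boxes have bounded aspect ratio, so |Σ(Q)|²=O(area(Q)). Each of the O(log N) levels thus costs O(N log N), including preprocessing. The MWT calls cost

$$\sum_h 2^h\,O\big((n2^{-h/2})^\theta\big)=O(n^\theta+N\log N).$$

Carrying the minimizing arcs through the products identifies e_1, e_2, e_3. Three shortest path computations then recover the shape. ■

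MWT reduces to one min-plus product, which takes O(m^{3−ε}) time for real matrices by [9]. So trapezoids can be optimized in O(N^{3/2−ε/2}) time for some ε>0. By Propositions 1 and 2, their optimal exponent in N is exactly half the optimal exponent of MWT in m.

## IV. Computing Two Optimal Non-Crossing Curves

### A. Definition of Sweep Programs

A *sweep program* maintains a table F(i,j), for 0≤i≤j≤n, which is initially infinite. The indices are the positions of two curves. Step t is of one of three kinds.

- An *addition* sets F_t(i,j)=F_{t−1}(i,j)+u_t(i)+v_t(j).
- A *sweep* moves one curve any distance in one direction. For increasing i, it sets

$$F_t(i,j)=\min\{F_{t-1}(i,j),\ F_t(i-1,j)+c_t(i)\}. \tag{3}$$

  Entries outside the table are infinite. The other three directions are analogous.
- A *diagonal step* computes new entries F(i,i) from the old diagonal in O(n) time, and leaves the other entries unchanged. Each new entry is a constant, or an identified old diagonal entry plus a constant.

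The sequence of steps and the real vectors u_t, v_t, c_t are given in advance. Each finite entry is the cost of a *walk* through the states (i,j), which starts at a constant written on the diagonal.

Moving the two curves separately is the idea behind the O(N^{3/2}) bound of [2], and it takes Θ(n²) time per step. We show that near-linear amortized time per step suffices if only the diagonal is read.

*Proposition 3:* For a sweep program with O(n) steps, all diagonal entries at all times can be computed in O(n² log³n) time. A walk attaining any one finite diagonal entry can be recovered within the same bound.

We divide the table into square blocks. Inside a block the curves cannot meet, so they move independently. Blocks interact only through their *rims*, that is, their first and last rows and columns.

### B. Computing the Rim of One Block

A *network* of width m and length h has vertices (t,i), for 0≤t≤h and 1≤i≤m. Its arcs go from (t−1,i) to (t,i), or between neighbors in one layer t. All arcs within a given layer point the same way. Lengths are real, and any arc may be absent. For a network G, let G_{s,t}(i,i′) be the distance from (s,i) to (t,i′). Then G_{s,t}=G_{s,τ}⊗G_{τ,t} for s≤τ≤t.

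*Lemma 2:* Let G and H be given networks of width m≥2 and length h. Matrices J_0,…,J_{h−1} of size m×m, infinite off the rim, arrive one at a time. On receiving J_t we must return the rim of

$$\Phi_t(i',j')=\min_{s\le t}\ \min_{i,j}\ \big\{J_s(i,j)+G_{s,t}(i,i')+H_{s,t}(j,j')\big\}. \tag{4}$$

This can be done, with minimizers (s,i,j), in O(mh log²(mh)) total time.

*Proof:* Treat each of the sixteen pairs of an input side and an output side separately, and take minima. By symmetry between G and H, the input side is a row i=α, with α∈{1,m}. Write ξ_s(j)=J_s(α,j). The term s=t of (4) takes O(m) time, by scanning layer t of each network. It remains to treat s<t.

Pad h to a power of two. A *dyadic slab* consists of the layers from a2^k to (a+1)2^k inclusive. Preprocess all dyadic slabs of both networks by Lemma 1. This takes O(mh log²(mh)) time.

For 0<τ<h, let ℓ=ℓ(τ) be the largest power of two dividing τ. We say that τ *serves* the inputs s∈[τ−ℓ,τ) and the outputs t∈[τ,τ+ℓ). Every pair s<t is served by the midpoint of the smallest dyadic interval containing both.

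For the inputs s that it serves, τ needs the vectors

$$Y(s,\cdot)=\xi_s\otimes H_{s,\tau}.$$

The times serving a fixed input s are τ_1=s+1 and τ_{k+1}=τ_k+ℓ(τ_k). Consecutive members of s, τ_1, τ_2,… bound dyadic slabs. Hence all the vectors for s can be computed when ξ_s arrives, by O(log h) products.

At time τ, all inputs served by τ have arrived. We then compute a vector z_t for every output t served by τ. Let β∈{1,m} be the index of the output side.

*Case 1: the output side is the row i′=β.* The contribution of these inputs to output t is z_t⊗H_{τ,t}, where

$$z_t(j)=\min_s\ \{Y(s,j)+G_{s,t}(\alpha,\beta)\}.$$

The vertices (s,α) and (t,β) form disjoint runs on the boundary of the dyadic slab [τ−ℓ,τ+ℓ]. For each j, one application of Lemma 1 gives z_t(j) for all t. The total time is O(mℓ log(mh)).

*Case 2: the output side is the column j′=β.* The contribution is z_t⊗G_{τ,t}, where

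$$z_t(i)=\min_{s,j}\ \{G_{s,\tau}(\alpha,i)+Y(s,j)+H_{\tau,t}(j,\beta)\}.$$

This is a product of three matrices, of sizes m×ℓ, ℓ×m and m×ℓ. Lemma 1 applies to the first in the slab [τ−ℓ,τ] of G, and to the third in the slab [τ,τ+ℓ] of H.

If ℓ≤m, multiply the rows of Y by the third matrix, and then multiply the columns of the result by the first. This takes 2ℓ vector products. If ℓ>m, use the opposite order, which takes 2m vector products. Each costs O((m+ℓ) log(mh)), so the total is again O(mℓ log(mh)).

The sum of ℓ(τ) over all τ is O(h log h). Both cases therefore fit the claimed bound.

Finally, the times serving a fixed output t are obtained from t by repeatedly replacing τ with τ−ℓ(τ). Consecutive ones bound dyadic slabs. Start with the vector z_t of the earliest of these times. Multiply it through the slab to the next time, using H in Case 1 and G in Case 2. Take the minimum with the vector z_t computed there, and continue until time t. This combines all contributions with O(log h) products, each costing O(m log(mh)).

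Every finite entry carries the input entry from which it came. This gives the minimizers. ■

### C. Combining the Blocks

*Proof of Proposition 3:* Pad the set of positions to a power of two, making the added positions unreachable. For each dyadic interval of at least two positions, with lower half I and upper half I′, form the block I×I′. These blocks partition the states with i<j, and their side lengths sum to O(n log n). Each diagonal state is a further block. Blocks of side one are stored explicitly.

For each larger block, build a network G on I and a network H on I′. If step t is an addition, the arcs entering layer t have lengths u_t in G and v_t in H. Otherwise they have length zero. If step t is a sweep, put its arcs in layer t of the network of the moving curve.

The matrix J_t is infinite unless step t is a sweep. For the sweep (3), let i_0=min I, and set

$$J_t(i_0,j)=F_t(i_0-1,j)+c_t(i_0),\qquad j\in I'.$$

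All other entries are infinite. By induction on t, the matrix (4) equals F_t on the block.

The state (i_0−1,j), if it exists, lies on the rim of another block, whose smallest first coordinate is less than i_0. So if we process the blocks in increasing order of their smallest first coordinate, every required value is available. The other three sweeps are symmetric. Summing Lemma 2 over the blocks gives O(n² log³n) time.

To recover a walk, follow the minimizers backwards from block to block. A visit to a block of side m from time s to time t is reconstructed by two acyclic shortest path computations, in O(m(t−s+1)) time. The differences t−s sum to O(n), and a walk enters each block at most once per step. The total is O(n² log n). ■

## V. Three-Label Tiered Labeling

In a *three-label tiered labeling*, every row has the form L^a C^{b−a} R^{n−b}, with 0≤a≤b≤n. After transposition, this is the model of [2] with one middle label. The energy is

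$$\sum_p D_p(f_p)+\sum_{(p,q)}V_{pq}(f_p,f_q),$$

where the second sum is over 4-neighbors and all terms are real.

*Proposition 4:* Suppose that, whenever p is directly above q,

$$V_{pq}(l,l)=0,\qquad V_{pq}(l,l'')\le V_{pq}(l,l')+V_{pq}(l',l'')$$

for all labels l, l′, l″. Then an optimal three-label tiered labeling can be found in O(N log³N) time. This includes the Potts model with nonnegative weights.

*Proof:* The state (a,b) represents a row. For a<b, prefix sums express the data terms and the smoothness terms within the row as u(a)+v(b). An addition charges this cost, and a diagonal step corrects it for a=b.

Between consecutive rows, perform the two inward sweeps, a diagonal step, and the two outward sweeps. The diagonal step uses two scans to let a state (a,a) move either way along the diagonal. Every unit move changes the label of one column, say from l to l′. Charge it V_{pq}(l,l′), where p and q are the pixels of that column in the two rows.

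By the triangle inequality, a walk from (a,b) to (a′,b′) costs at least the smoothness terms between the rows. Equality holds if no column changes twice, and such a walk always exists. If the closed intervals intersect, shrink to their intersection and then expand. If b<a′, pass through (b,b) and (a′,a′). The case b′<a is symmetric.

To start, set the diagonal to zero and sweep outwards at no cost. To finish, sweep inwards at no cost and take the least diagonal entry. The program has O(n) steps, so Proposition 3 applies. ■

## VI. Two-Way Shape Priors

A two-way prior lets a shape grow from a point and shrink back to a point. Its top and its base then become ordinary sweeps.

*Proposition 5:* With arbitrary data terms and nonnegative weights, every two-way prior can be optimized exactly in O(N log³N) time. For the two parallelogram priors, the weights may be signed.

*Proof:* Process the lines y=0,…,n in order. On line y, each sweep pays the weights of the edges that the curve moves along. Perform these steps.

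1. Make the inward sweeps that the prior permits.
2. Record the diagonal entries as candidate answers. Then replace each by its minimum with zero.
3. Make the outward sweeps that the prior permits.
4. Set the diagonal to ∞.
5. If y<n, add ρ_{y+1}(b)−ρ_{y+1}(a) to state (a,b), together with the weights of the vertical edges at a and b in row y+1.

Here ρ denotes the row prefix sums of the data terms, as in Sec. III-D.

Consider a walk that ends at a finite candidate. It starts at a zero written in step 2 and expands to an interval, paying exactly for the top of that interval. Step 4 ensures that each of its rows is nonempty. Between rows [a,b] and [a′,b′], it passes through a state (i,j) with [i,j] contained in both, and it uses only permitted motions. At the end it shrinks to a point, paying exactly for the base. Thus the walk describes a shape S of the prior.

Between two rows, the boundary of S consists of the segment between a and a′ and the segment between b and b′. The walk pays for these once. It also pays twice for each of the segments

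$$[\max(a,a'),\,i]\qquad\text{and}\qquad[\,j,\,\min(b,b')].$$

With nonnegative weights, its cost is therefore at least E(S). For a parallelogram, neither side can move both in and out. Both extra segments then have length zero, and the cost equals E(S) for weights of any sign.

Conversely, every shape S of the prior has a walk of cost E(S). Since some outward motion is permitted, its first interval can be grown from one of its ends. Consecutive intervals are joined through their intersection. Since some inward motion is permitted, its last interval can be shrunk to one of its ends.

The least candidate is thus the optimum. Proposition 3 computes it and recovers the shape. ■

## VII. Conclusions

The trapezoid and parallelogram priors of [1] differ only in the direction of one relaxed constraint. Yet the parallelogram can be optimized in near-linear time, while the trapezoid can be optimized in N^{1+o(1)} time only if MWT can be solved in m^{2+o(1)} time. Each of the sixteen priors, with nonnegative or signed weights, now has either a near-linear algorithm or a reduction from MWT.

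The lower bounds are conditional and use weights whose range grows with the image. They do not cover 8-bit images, or the choice of σ as the mean contrast. We prove a matching converse only for the trapezoids. The algorithm has not been implemented, and its logarithmic factors may need to be reduced before it outperforms [2] at ordinary image sizes.
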